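\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\VM}{\mathsf{Var}_M}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ov}{\overline{V}}
\newcommand{\uv}{\underline{V}}
\newcommand{\tv}{\widetilde{V}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\alg}{\textsf{B-SSR}}

\title{Randomized Exploration with Log-Free, Variance-Adaptive Regret\\
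for Tabular Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider exploration by randomized value functions in episodic time-inhomogeneous
Markov Decision Processes with $S$ states, $A$ actions, horizon $H$ and $T$ interactions.
Xiong et al.\ proved that one Gaussian seed per episode yields regret
$\tO(H\sqrt{SAT}+H^4S^2A)$, and asked whether the second term can be reduced.
We give a single-seed algorithm whose expected regret, for every $T$, is
\[
O\Big(\sqrt{\VM\,SAT}+H^2SA\log^3(2SAT)\Big),
\]
where $\VM\le H^2/4$ is at most the largest variance of the return of a policy.
The algorithm knows neither $T$ nor $\VM$. The leading term has no logarithmic factor
and is optimal up to a universal constant at every variance level. The second term
removes the polynomial burn-in. Published bounds for optimistic algorithms either have
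logarithms in the leading term, or are not variance-dependent and have a second term of
order $H^3S^2A$. The proof rests on 1) a penalized choice of the noise scale, and
2) a lower envelope of the randomized value functions that does not depend on the visit counts.
\end{abstract}

\section{Introduction}

The minimax regret of reinforcement learning in a time-inhomogeneous tabular Markov Decision
Process (MDP) is $\min\{H\sqrt{SAT},T\}$ up to logarithmic factors
\cite{azar,domingues,settling}. Here $S$, $A$, $H$ and $T$ denote the numbers of states,
actions, steps per episode and steps in total. The two sharpest upper bounds belong to
algorithms with deterministic exploration bonuses. Zhang, Chen, Lee and Du \cite{settling}
attain this rate for all $T$ and also adapt to the variance of the MDP, but lose
polylogarithmic factors. Zamir, Boone, Zurek and Chen \cite{zamir} remove the logarithms
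from the leading term of the expected regret. Their bound is not variance-dependent, and it
has a second term $H^3S^2A\log^2(T/H)$.

Randomized exploration replaces the bonus by centered noise \cite{osband,russo,agrawal}.
Xiong, Shen, Cui, Fazel and Du \cite{ssr} showed that their algorithm, Single Seed
Randomization (\textsf{SSR}), has regret $\tO(H\sqrt{SAT}+H^4S^2A)$ when
$T\ge\widetilde\Omega(H^5S^2A)$. This is near-optimal only for
$T\ge\widetilde\Omega(H^6S^3A)$, and they left the improvement of the second term open.
In this paper we answer that question. We also make the leading term both free of
logarithms and adaptive to the variance.

\paragraph{Our Contributions.}
We introduce Budgeted Single Seed Randomization (\alg), which comes in two types.

$\bullet$ With a \emph{fixed} noise budget, \alg\ performs one randomized value iteration per
episode and has expected regret $O(H\sqrt{SAT})+\tO(H^2SA)$. It is therefore near-optimal
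for every $T$, and optimal up to a universal constant once $T\ge\widetilde\Omega(H^2SA)$.

$\bullet$ With an \emph{adaptive} noise budget, the expected regret improves to
$O(\sqrt{\VM SAT})+\tO(H^2SA)$, where $\VM$ is defined in \eqref{eq:var}. This is our main
result. We know of no published algorithm for this setting, randomized or not, with a
variance-dependent leading term free of logarithms.

Both bounds also hold with probability $1-\delta$, with an extra factor
$\sqrt{\log(e/\delta)}$ in the leading term.

\paragraph{Main Challenge and Technical Overview.}
A bound without logarithms requires noise that is too small to guarantee optimism, even when
the seed is large. The resulting loss is governed by the variance of the \emph{optimal}
policy, whereas the learner observes the variance of the policies it \emph{plays}. The
latter can be much smaller, so it is not a safe guide for tuning the noise. In addition, the
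usual way of handling the dependence between empirical transitions and estimated values
costs a factor $S$ in the second term. We proceed as follows.

{\bf 1.} The noise has a scale parameter, called its budget. In each episode the algorithm
picks the budget that maximizes the randomized initial value minus a penalty. This choice
competes with the unknown correct budget, and the penalty pays for the extra noise whenever a
larger budget is picked (Appendix~\ref{app:var}).

{\bf 2.} For seeds at least $1$, we bound the randomized value function from below by an
envelope built from the worst sample batch at every state. The envelope does not depend on
the visit counts, so its expectation can be bounded layer by layer
(Appendix~\ref{app:opt}).

{\bf 3.} A one-sided quadratic potential inequality controls the regret together with the
variance of the estimation error. It applies to the played value function and to one computed
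from an independent seed. This replaces the pessimism argument and the absolute-value
recursion of \cite{ssr} (Appendix~\ref{app:dec}).

{\bf 4.} We apply the profile-counting argument of \cite{settling} only to the difference
between the estimated and the optimal value function. Its logarithms then enter only the
second term (Appendix~\ref{app:good}).

\section{Related Work}

Worst-case bounds for randomized value functions were proved by Russo \cite{russo} and
improved by Agrawal, Chen and Jiang \cite{agrawal}. Sharing one seed goes back to
Vaswani et al.\ \cite{vaswani} for bandits and to \cite{ssr} for MDPs. Optimistic posterior
sampling \cite{tiapkin} has regret $\tO(H\sqrt{SAT}+H^3S^2A)$, and ordinary posterior
sampling has \emph{Bayesian} regret $\tO(H\sqrt{SAT}+H^2S^2A)$ \cite{goo}.
Variance-dependent bounds with logarithmic factors are known for optimistic algorithms
\cite{euler,zhou,settling}.

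Several of our tools are borrowed. Doubling batches and the counting of update schedules come
from \cite{settling}. Monotone updates, and bounding the variance of the estimation error by
the Bellman errors, come from \cite{mvp}. Our noise magnitude has the form of the bonus of
\cite{zamir}, a variance-aware version of MOSS \cite{moss}. There the budget is fixed from $T$.
That paper also averages the failures of optimism along the optimal policy, using a
stability argument and a bonus containing a term of order $H^2S/n$. Our envelope avoids this
term. Approximate optimism and quadratic potentials appear in the work of Lee and Oh
\cite{eqo}. Comparison with an independent copy of the noise is used in
\cite{russo,zanette,agrawal}. Maximizing a value minus a penalty is reminiscent of REGAL
\cite{regal}, where the penalty is on the span of the bias.

\section{Preliminaries}

An MDP $M$ has $S$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$.
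We write $x=(h,s,a)$ for a step--state--action triple and $d=HSA$ for the number of triples.
Each visit to $x$ produces a fresh pair $(r,s')$, consisting of a reward in $[0,1]$ and a next
state, from an unknown law that depends on $x$. For a function $f$ on states, put
\[
\mu_x(f)=\E[r+f(s')],\quad v_x(f)=\Var(r+f(s')),\quad
P_xf=\E f(s'),\quad \V_x(f)=\Var(f(s')).
\]
Policies are deterministic and Markov. Let $V_h^\pi$ be the value function of $\pi$, and let
$\pi^*$ attain the optimal value $V_h^*(s)$ at every $(h,s)$. Set $v^*(x)=v_x(V^*_{h+1})$ and
$\gap(\pi)=V_1^*(s_1)-V_1^\pi(s_1)$. In episode $k$ the learner plays $\pi^k$ and visits
$x_h^k=(h,s_h^k,a_h^k)$. After $K$ episodes, that is, $T=HK$ steps, its regret is
$\Reg(K)=\sum_{k\le K}\gap(\pi^k)$.

Let $G$ be the total reward of an episode. We measure the variance of $M$ by
\begin{equation}\label{eq:var}
\VM=\max_\pi\big\{\Var_\pi(G)-4H\gap(\pi)\big\}.
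\end{equation}
Thus noisy policies are discounted if they are far from optimal. By Lemma~\ref{lem:tv},
\begin{equation}\label{eq:varcomp}
0\le\VM\le\min\Big\{\max_\pi\Var_\pi(G),\ \ 2\max_\pi\E_\pi\sum_h v^*(x_h),\ \
V_1^*(s_1)\big(H-V_1^*(s_1)\big)\Big\}.
\end{equation}

\emph{In the algorithm and in all proofs, rewards are divided by $H$.} Values at step $h$ then
lie in $I_h=[0,(H-h+1)/H]$, and $\clip_h$ denotes the projection onto $I_h$. Only $\Reg(K)$ and
$\VM$ keep their original units. We write $y_+=\max\{y,0\}$, and $\lfloor y\rfloor_2$ for the
largest power of two not exceeding $\max\{1,y\}$. The letter $C$ denotes universal constants
that may change from line to line, and $\tO,\widetilde\Omega$ hide polylogarithmic factors.

\section{Main Results}

\subsection{Algorithm}

\begin{algorithm}[t]
\caption{Budgeted Single Seed Randomization (\alg)}\label{alg}
\KwIn{$H,S,A$, budget type (fixed or adaptive), $\delta\in(0,1]$}
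\For{$k=1,2,\dots$}{
Draw one seed $z_k\sim\mathcal N(0,1)$\;
For each $\tau\in\cB_k$, compute $Q^{k,z_k,\tau}$ and $V^{k,z_k,\tau}$ by \eqref{eq:rec}\;
Choose $\tau_k\in\argmax_{\tau\in\cB_k}\{V_1^{k,z_k,\tau}(s_1)-p_k(\tau)\}$\;
Play $\pi_h^k(s)\in\argmax_aQ^{k,z_k,\tau_k}(h,s,a)$ and add the observations to the batches\;
}
\end{algorithm}

Algorithm~\ref{alg} has the following components. Ties are broken by a fixed rule.

\paragraph{Batches.}
For $j\ge0$, batch $(x,j)$ consists of the $2^j$ observations made at visits
$2^j,\dots,2^{j+1}-1$ to $x$. Let $j_k(x)$ be the last batch of $x$ completed before episode
$k$, with $j_k(x)=-1$ if $x$ is unvisited. We call it the current batch.
\emph{A batch of size $n$ is current during at most $2n$ visits to $x$.}
Let $\hat\mu_{x,j}(f)$ and $\hat v_{x,j}(f)$ be the mean and variance of $r+f(s')$ under the
empirical distribution of batch $(x,j)$.

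\paragraph{Magnitude of Perturbation.}
Put $\beta=5+\log(1/\delta)$ and $\ell_k=16(\beta+\log(2Hk^3))$. For a budget $\tau\ge1$, let
\begin{equation}\label{eq:noise}
\psi_\tau(m)=\sqrt{m\big(\beta+\log(1+\tau/m)\big)},\qquad
\sigma^{k,\tau}_{x,j}(f)=\frac{3\psi_\tau\big(2^j\hat v_{x,j}(f)+\ell_k\big)+2\ell_k}{2^j},
\end{equation}
with $\psi_\tau(0)=0$. The logarithm in $\psi_\tau$ inflates the standard error only until the
variance accumulated in the batch reaches the budget.

\paragraph{Single Random Seed and Clipping.}
For a seed $z$ and a budget $\tau$, set $V^{k,z,\tau}_{H+1}=0$. For $h=H,\dots,1$, with
$x=(h,s,a)$, $j=j_k(x)$ and $f=V^{k,z,\tau}_{h+1}$, define
\begin{equation}\label{eq:rec}
Q^{k,z,\tau}(x)=
\begin{cases}
\hat\mu_{x,j}(f)+z\,\sigma^{k,\tau}_{x,j}(f),&j\ge0,\\
z,&j=-1,
\end{cases}
\qquad
V_h^{k,z,\tau}(s)=\clip_h\Big(\max_aQ^{k,z,\tau}(h,s,a)\Big).
\end{equation}
As in \textsf{SSR}, the whole perturbation is multiplied by the seed, and there is no
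deterministic bonus.

\paragraph{Choice of the Budget.}
The penalty and the set of candidate budgets are
\[
p_k(\tau)=\frac{d\sqrt\tau}{k},\qquad
\cB_k=\begin{cases}
\{\lfloor k/d\rfloor_2\}&\text{(fixed type)},\\
\{1,2,4,\dots,\lfloor k/d\rfloor_2\}&\text{(adaptive type)}.
\end{cases}
\]
The fixed type needs one backward pass in episode $k$. The adaptive type needs at most
$1+\log_2k$ passes, all with the same seed.

\subsection{Regret Analysis}

Let $\iota=\log(2SAT/\delta)$. Both theorems hold for every MDP $M$, every $K\ge1$ and every
input $\delta\in(0,1]$.

\begin{theorem}\label{thm:fixed}
With the fixed budget, Algorithm~\ref{alg} satisfies, with probability at least $1-\delta$,
\[
\Reg(K)\le C\Big(H\sqrt{SAT\log(e/\delta)}+H^2SA\,\iota^3\Big).
\]
The same bound holds for $\E\Reg(K)$. If each seed is clipped to $[-2,2]$, then $\iota^3$ can
be replaced by $\iota^2$.
\end{theorem}

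\begin{theorem}\label{thm:adaptive}
With the adaptive budget, Algorithm~\ref{alg} satisfies, with probability at least $1-\delta$,
\[
\Reg(K)\le C\Big(\sqrt{\VM\,SAT\log(e/\delta)}+H^2SA\,\iota^3\Big).
\]
The same bound holds for $\E\Reg(K)$. In particular, the input $\delta=1$ gives
\[
\E\Reg(K)\le C\Big(\sqrt{\VM\,SAT}+H^2SA\log^3(2SAT)\Big).
\]
If each seed is clipped to $[-2,2]$, then the exponent $3$ can be replaced by $2$.
\end{theorem}

Compared with \cite{ssr}, the second term is smaller by a factor $H^2S$ up to logarithms, and
there is no condition on $T$. Since $\Reg(K)\le T$ and
$\min\{T,H^2SA\iota^3\}\le H\sqrt{SAT\iota^3}$, both types have regret
$O(\min\{H\sqrt{SAT\iota^3},T\})$ for all $T$. The corresponding bound in \cite{settling} has
$\iota^5$ in place of $\iota^3$. With clipped seeds and $\delta=1$,
Theorem~\ref{thm:fixed} has the leading term of \cite{zamir} and, in the nontrivial range
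$K\ge d$, a second term smaller by a factor $HS$. By \eqref{eq:varcomp},
Theorem~\ref{thm:adaptive} also gives, in our setting, the value-, cost- and
variance-dependent leading terms of \cite{settling} without logarithms.

The leading term of the expected regret cannot be improved. Under mild conditions on $S,A,H$
and for $K\ge d$, every algorithm has expected regret $\Omega(H\sqrt{SAT})$ on some MDP
\cite{domingues}. Given $0<w\le H^2/4$, multiply the rewards of these MDPs by $2\sqrt w/H$.
Then $\VM\le w$, and the lower bound becomes $\Omega(\sqrt{wSAT})$. So one algorithm, which
does not know $w$, is minimax optimal up to a universal constant on every class
$\{M:\VM\le w\}$ as soon as the first term dominates. An additive term of order $H^2SA$ is also
known to be unavoidable in variance-dependent bounds \cite{settling}.

\section{Proof Outline}\label{sec:outline}

The two theorems share one proof. This section defines its objects and states its three main
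estimates. The appendix proves them.

\paragraph{Notation}
Let $\nu=1$ for the fixed type and $\nu=\VM/H^2$ for the adaptive type. In both cases
\[
\VM/H^2\le\nu\le1,\qquad \tau_k^*:=\lfloor k\nu/d\rfloor_2\in\cB_k .
\]
Put $\tau_k^-=\min\cB_k$, $R=\Reg(K)/H$ and $\Pi=\sum_{k\le K}p_k(\tau_k)$.
Fix a number $t\ge\beta$, used only in the analysis. Let $L=t+\log(2dK)$. Let $Z=\sqrt{2L}$ for
Gaussian seeds and $Z=2$ for clipped seeds, so that $2\le Z\le\sqrt{2L}$. The target bound is
\[
\Lambda_t=\sqrt{dK\nu t}+dZ^2L^2 .
\]

\subsection{Concentration and Optimism}

Lemma~\ref{lem:envelope} constructs random variables $\xi_k\ge0$ such that
\begin{equation}\label{eq:opt}
V_1^{k,z,\tau_k^*}(s_1)\ge V_1^*(s_1)-\xi_k\quad\text{for all }z\ge1,
\qquad
\E\xi_k\le e^{-\beta}\Big(\frac{32\nu}{\sqrt{\tau_k^*}}+\frac2{k^2}\Big).
\end{equation}
The budget $\tau_k^*$ balances this shortfall against the penalty. We write
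$\Gamma=\sum_{k\le K}(\xi_k+p_k(\tau_k^*))$ for their total.

\subsection{Regret Decomposition}

In episode $k$, draw an independent copy $z_k'$ of the seed, which the algorithm never uses.
Define the played and the auxiliary value functions
\[
\ov^k=V^{k,z_k,\tau_k},\qquad \tv^k=V^{k,z_k',\tau_k^-}.
\]
We measure the Bellman errors of both along the played trajectory. With $x=x_h^k$, let
\[
\bar e_h^k=\big|\clip_h(Q^{k,z_k,\tau_k}(x))-\mu_x(\ov^k_{h+1})\big|,\qquad
\tilde e_h^k=\big|\clip_h(Q^{k,z_k',\tau_k^-}(x))-\mu_x(\tv^k_{h+1})\big|.
\]
The potential inequality absorbs a fixed fraction of the variance of the estimation error. What
remains is
\[
\cE=\sum_{k,h}\Big[\Big(\bar e_h^k-\tfrac1{12}\V_{x_h^k}(\ov^k_{h+1}-V^*_{h+1})\Big)_+
+\Big(\tilde e_h^k-\tfrac1{12}\V_{x_h^k}(\tv^k_{h+1}-V^*_{h+1})\Big)_+\Big].
\]
Lemma~\ref{lem:dec} shows that, with probability at least $1-6e^{-t}$,
\begin{equation}\label{eq:dec}
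R+\Pi\le C(\cE+\Gamma+t).
\end{equation}
Note that the total penalty $\Pi$ is on the left-hand side.

\subsection{Combining Different Terms}

Fix $\eta\in(0,1]$. Lemmas~\ref{lem:terms} and~\ref{lem:sumvar}, together with the good events
of Appendix~\ref{app:good}, show that with probability at least $1-7e^{-t}$,
\begin{equation}\label{eq:err}
\cE\le C\eta(R+\Pi)+C_\eta\Lambda_t ,
\end{equation}
where $C_\eta$ depends only on $\eta$. Taking $\eta$ to be a small constant gives
$R\le C(\Gamma+\Lambda_t)$. The theorems then follow from \eqref{eq:opt}; see
Appendix~\ref{app:main}.

\section{Conclusion}

One Gaussian seed per episode suffices for regret that adapts to the variance of the MDP, has
no logarithm in its leading term, and needs no polynomial burn-in. The result concerns a
modified algorithm. We do not know whether the original \textsf{SSR}, which uses all data after
every episode, has the same second term. Unlike \textsf{SSR}, our high-probability guarantee
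takes $\delta$ as an input.

A logarithmic gap to the minimax lower bound remains when $T$ exceeds $H^2SA$ by only a
polylogarithmic factor. We have also not treated the other question of \cite{ssr}, on
horizon-free regret in time-homogeneous MDPs. In that model a leading term $O(\sqrt{SAK})$
without logarithms is impossible \cite{chen}.

\appendix

\section{Table of Notations}

We keep the notation of Section~\ref{sec:outline}, with $K$, $t\ge\beta$ and $\eta\in(0,1]$
fixed. Constants $C$ do not depend on $\eta$. The technical Lemmas~\ref{lem:exp}--\ref{lem:pot}
are proved in Appendix~\ref{app:tech}, independently of the other lemmas.

We realize the environment by drawing in advance, for each triple $x$, an infinite i.i.d.\
sequence of pairs $(r_i,s_i')$, called the \emph{tape} of $x$. The $i$th visit to $x$ reveals
the $i$th pair. Tapes and seeds are mutually independent. This does not change the law of the
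interaction, and it defines every batch, whether or not it is ever observed. In the table,
sums over $i$ run over batch $(x,j)$, and $h$ is the step of $x$.

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\Delta(x)$ & $V_h^*(s)-\mu_x(V^*_{h+1})\ge0$\\
$J$ & $1+\lfloor\log_2K\rfloor$; sums over batches run over all $x$ and $0\le j<J$\\
$m_{x,j}$ & $2^jv^*(x)$\\
$X^*_{x,j},\ Y^*_{x,j}$ & $\sum_i\varepsilon_i,\ \sum_i\varepsilon_i^2$ for
$\varepsilon_i=r_i+V^*_{h+1}(s_i')-\mu_x(V^*_{h+1})$\\
$X_{x,j}(W),\ Y_{x,j}(W)$ & $\sum_i\varepsilon_i,\ \sum_i\varepsilon_i^2$ for
$\varepsilon_i=W(s_i')-P_xW$\\
$c$ & $\sqrt{K\nu/d}+Z^2L^2/(\eta\sqrt t)$\\
$\Sigma_k$ & $\sum_hv^*(x_h^k)$\\
$y_k$ & $\log(1+\tau_k/c^2)$\\
$\zeta_k$ & $(|z_k|+|z_k'|)\sqrt{1+y_k/t}$\\
\bottomrule
\end{tabular}
\end{center}

For $k\le K$ we have $j_k(x)<J\le\min\{K,2L\}$, $\cB_k\subset[1,k]$ and $\ell_k\le48L$. Moreover,
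\begin{equation}\label{eq:c}
c\ge\sqrt t,\qquad K\nu\le dc^2,\qquad \sqrt t\,dc\le\Lambda_t/\eta .
\end{equation}

\section{Good Events}\label{app:good}

\begin{lemma}\label{lem:seeds}
With probability at least $1-3e^{-t}$, we have $|z_k|,|z_k'|\le Z$ for all $k\le K$, and
$\sum_{k\le K}(|z_k|+|z_k'|)^6\le C(K+t^3)$.
\end{lemma}

\begin{proof}
The first claim is trivial for clipped seeds. For Gaussian seeds it fails with probability at
most $4Ke^{-L}\le2e^{-t}$. The $6$-norm of a vector of $2K$ independent standard Gaussians is a
$1$-Lipschitz function with mean at most $(30K)^{1/6}$. By Gaussian concentration, it exceeds
$(30K)^{1/6}+\sqrt{2t}$ with probability at most $e^{-t}$. Clipping only decreases this norm.
\end{proof}

\begin{lemma}\label{lem:star}
With probability at least $1-2e^{-t}$, we have $Y^*_{x,j}\le2m_{x,j}+L$ for all $x$ and $j<J$, and
\[
\sum_{x,j}\Big(|X^*_{x,j}|-\frac{2\sqrt t}{c}\,m_{x,j}\Big)_+\le C\sqrt t\,dc .
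\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:exp}(i) gives $\E\exp(Y^*_{x,j})\le\exp(2m_{x,j})$. So the first claim fails with
probability at most $dJe^{-L}\le e^{-t}$.

Put $b=c/\sqrt t\ge1$. For one batch, write $X=X^*_{x,j}/b$, $\rho=m_{x,j}/b^2$ and
$N_{x,j}=(|X|-2\rho)_+$. Lemma~\ref{lem:exp}(i) gives $\E e^{\pm X}\le e^\rho$, and hence
$\E e^{N_{x,j}}\le1+2e^{-\rho}$. If $\rho\le1$, we use $e^{|X|}\le e^X+e^{-X}-1+|X|$ instead
and obtain
\[
\E e^{N_{x,j}}\le2e^\rho-1+\sqrt\rho\le1+5\sqrt\rho .
\]
For fixed $x$, the number $\rho$ doubles with $j$, so $\sum_j\log\E e^{N_{x,j}}\le C$. The
batches are independent. Thus $\sum_{x,j}N_{x,j}\le Cd+t\le Cdt$ with probability at least
$1-e^{-t}$. Multiplying by $b$ proves the second claim.
\end{proof}

The next lemma adapts the profile argument of \cite{settling}. A \emph{label} is a triple
$(k,z,\tau)$ with $k\le K$, $z\in\{z_k,z_k'\}$ and $\tau\in\cB_k$. Define
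\[
D_{x,j}(W)=\Big(|X_{x,j}(W)|+\frac{Y_{x,j}(W)}{24}-\frac{2^j\V_x(W)}{12}\Big)_+,\qquad
D_{x,j}=\max_{\text{labels }(k,z,\tau)}D_{x,j}\big(V^{k,z,\tau}_{h+1}-V^*_{h+1}\big).
\]

\begin{lemma}\label{lem:profile}
With probability at least $1-e^{-t}$, we have $\sum_{x,j}D_{x,j}\le CdL^2$.
\end{lemma}

\begin{proof}
First let $W$ be deterministic with values in $[-1,1]$, and let $\varepsilon=W(s')-P_xW$.
Since $|\varepsilon|\le2$, the variable $y=(\pm\varepsilon+\varepsilon^2/24)/30$ satisfies
$|y|\le13|\varepsilon|/360$. As $(13/360)^2\le1/720$, Lemma~\ref{lem:exp}(i) gives
$\E e^y\le\exp(\V_x(W)/360)$. Multiply over the batch and account for the two signs and the
positive part. This gives
\begin{equation}\label{eq:three}
\E\exp(D_{x,j}(W)/30)\le3 .
\end{equation}

Now condition on all seeds. A \emph{schedule} is an array $(j_k(x))_{k\le K,x}$ with values in
$\{-1,\dots,J-1\}$ that is nondecreasing in $k$. It is determined by listing, for each $(x,j)$,
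the first $k$, if any, with $j_k(x)\ge j$. So there are at most $(K+1)^{dJ}$ schedules.
An \emph{assignment} attaches one label to each batch. There are at most $(2K^2)^{dJ}$
assignments.

Fix a deterministic schedule and assignment, and evaluate \eqref{eq:rec} with this schedule.
Every resulting function $V^{k,z,\tau}_{h+1}$ depends only on the tapes at steps
$h+1,\dots,H$. Let $D'_{x,j}$ be $D_{x,j}(V^{k,z,\tau}_{h+1}-V^*_{h+1})$ for the label assigned to
$(x,j)$. Given the tapes at steps after $h$, the variables $D'_{x,j}$ at later steps are
determined, while those at step $h$ are independent and obey \eqref{eq:three}. Integrating out
steps $1,2,\dots,H$ in this order gives $\E\exp(\sum_{x,j}D'_{x,j}/30)\le3^{dJ}$.

By Markov's inequality and a union bound, with probability at least $1-e^{-t}$,
\[
\sum_{x,j}D'_{x,j}\le30\big(t+dJ\log(6K^2(K+1))\big)\le CdL^2
\]
for all schedules and assignments. Apply this to the realized schedule and the maximizing labels.
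\end{proof}

\section{Optimism}\label{app:opt}

In this section fix $k$, and write $\tau=\tau_k^*$ and $\ell=\ell_k$. For a triple $x$ at step
$h$ and a function $f$ with values in $I_{h+1}$, let
$\cT_{x,j}f=\hat\mu_{x,j}(f)+\sigma^{k,\tau}_{x,j}(f)$. Since $\tau\le k$,
\begin{equation}\label{eq:ell}
\beta+\log(1+\tau/m)\le m/16\qquad\text{for all }m\ge\ell .
\end{equation}

\begin{lemma}\label{lem:mono}
If $f\le f'$ take values in $I_{h+1}$, then $\cT_{x,j}f\le\cT_{x,j}f'$.
\end{lemma}

\begin{proof}
Let $n=2^j$, let $u_i=r_i+f(s_i')\in[0,1]$, and let $\bar u$ be the average of the $u_i$. Then
\[
n\cT_{x,j}f=\sum_iu_i+3\psi_\tau\Big(\sum_i(u_i-\bar u)^2+\ell\Big)+2\ell .
\]
The derivative of the right side in $u_i$ is $1+6\psi_\tau'(\cdot)(u_i-\bar u)$. By
Lemma~\ref{lem:psi} and \eqref{eq:ell}, $0\le\psi_\tau'\le1/8$ on $[\ell,\infty)$. So the
derivative is positive on $[0,1]^n$.
\end{proof}

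\begin{lemma}\label{lem:one}
For every deterministic $f$ with values in $I_{h+1}$,
\[
\E\max_{0\le j<k}\big(\mu_x(f)-\cT_{x,j}f\big)_+
\le e^{-\beta}\Big(\frac{8v_x(f)}{\sqrt\tau}+\frac1{Hk^2}\Big).
\]
\end{lemma}

\begin{proof}
Fix $j$ and put $n=2^j$, $v=v_x(f)$ and $m=nv$. Let $\varepsilon_i=\mu_x(f)-r_i-f(s_i')$,
$X=\sum_i\varepsilon_i$ and $Y=\sum_i\varepsilon_i^2$. The shortfall of batch $j$ is at most $1$
and equals
\[
\frac1n\Big(X-3\psi_\tau\big(n\hat v_{x,j}(f)+\ell\big)-2\ell\Big)_+ .
\]
If $m<\ell$, its expectation is at most $\P(X>2\ell)\le e^{m-2\ell}\le e^{-\ell}$.

Suppose $m\ge\ell$, and put $\bar m=m+\ell\le2m$. We have $n\hat v_{x,j}(f)=Y-X^2/n\ge Y-|X|$.
Lemma~\ref{lem:exp}(i), applied to $(\pm\varepsilon_i-\varepsilon_i^2)/8$, gives
$\E e^{(\pm X-Y)/8}\le e^{-m/16}$. Therefore
\[
\P\big(n\hat v_{x,j}(f)+\ell<\bar m/2\big)\le\P\big(|X|-Y>(\ell-m)/2\big)\le2e^{-\ell/16}.
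\]
Outside this event, Lemma~\ref{lem:psi} shows that
$3\psi_\tau(n\hat v_{x,j}(f)+\ell)\ge2\psi_\tau(\bar m)$.
Let $\gamma=\beta+\log(1+\tau/\bar m)$ and $\lambda=\sqrt{\gamma/\bar m}$, so that
$\lambda\le1/4$ by \eqref{eq:ell}. Using $u_+\le e^{\lambda u}/(e\lambda)$,
\[
\frac1n\E\big(X-2\psi_\tau(\bar m)\big)_+
\le\frac{e^{\lambda^2m-2\gamma}}{e\lambda n}
\le\frac{v\sqrt{\bar m}}{em}\cdot\frac{e^{-\beta}\bar m}{\bar m+\tau}
\le1.1\,e^{-\beta}v\,\frac{\sqrt m}{m+\tau}.
\]

Finally, bound the maximum over $j$ by the sum. Since $m$ doubles with $j$,
\[
\sum_j\frac{\sqrt m}{m+\tau}\le\frac{2}{(1-2^{-1/2})\sqrt\tau}\le\frac7{\sqrt\tau}.
\]
The remaining terms add up to at most $2ke^{-\ell/16}=e^{-\beta}/(Hk^2)$.
\end{proof}

\begin{lemma}\label{lem:envelope}
There is a random variable $\xi_k\in[0,1]$ that satisfies \eqref{eq:opt}.
\end{lemma}

\begin{proof}
Set $\uv_{H+1}=0$. For $x=(h,s,\pi_h^*(s))$, define recursively
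\[
\xi(x)=\max_{0\le j<k}\big(\mu_x(\uv_{h+1})-\cT_{x,j}\uv_{h+1}\big)_+,\qquad
\uv_h(s)=\mu_x(\uv_{h+1})-\xi(x).
\]
Thus $\uv_h(s)$ is the minimum of $\mu_x(\uv_{h+1})$ and the numbers $\cT_{x,j}\uv_{h+1}$.
By induction, $0\le\uv_h\le V_h^*$. Put $\xi_k=V_1^*(s_1)-\uv_1(s_1)$.

Let $z\ge1$. We show by backward induction that $V_h^{k,z,\tau}\ge\uv_h$. If $x$ is unvisited,
then $Q^{k,z,\tau}(x)=z\ge\uv_h(s)$. Otherwise $j=j_k(x)<k$, and Lemma~\ref{lem:mono} gives
\[
Q^{k,z,\tau}(x)\ge\cT_{x,j}V^{k,z,\tau}_{h+1}\ge\cT_{x,j}\uv_{h+1}\ge\uv_h(s).
\]
Maximizing over actions and clipping preserve this bound, because $\uv_h(s)\in I_h$.
This proves the first part of \eqref{eq:opt}.

Let $q(x)$ be the probability that $\pi^*$ visits $x$, so that $\sum_xq(x)=H$. The functions
$U_h=V_h^*-\uv_h$ satisfy $U_h(s)=P_xU_{h+1}+\xi(x)$. Also
$v_x(\uv_{h+1})\le2v^*(x)+2\V_x(U_{h+1})$. For each realization of the tapes,
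Lemma~\ref{lem:tv}(i) and (ii) therefore give
\[
\xi_k=\sum_xq(x)\xi(x),\qquad \sum_xq(x)v_x(\uv_{h+1})\le2\nu+4\xi_k .
\]
The function $\uv_{h+1}$ depends only on the tapes at steps after $h$. So
Lemma~\ref{lem:one} applies conditionally on those tapes, and
\[
\E\xi_k\le e^{-\beta}\Big(\frac{16\nu+32\,\E\xi_k}{\sqrt\tau}+\frac1{k^2}\Big).
\]
Since $\tau\ge1$ and $32e^{-\beta}\le1/2$, rearranging proves the second part.
\end{proof}

\section{Regret Decomposition}\label{app:dec}

\begin{lemma}\label{lem:dec}
With probability at least $1-6e^{-t}$, we have $R+\Pi\le C(\cE+\Gamma+t)$.
\end{lemma}

\begin{proof}
Let $W^k=\ov^k-V^*$, $U^k=V^*-\tv^k$ and $\Delta_k=\sum_h\Delta(x_h^k)$. The played action
attains the maximum that defines $\ov_h^k(s_h^k)$. It is also a candidate in the maximum that
defines $\tv_h^k(s_h^k)$. Hence, for $x=x_h^k$,
\begin{align}
W_h^k(s_h^k)&\le P_xW^k_{h+1}+\bar e_h^k-\Delta(x),\label{eq:W}\\
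U_h^k(s_h^k)&\le P_xU^k_{h+1}+\tilde e_h^k+\Delta(x).\label{eq:U}
\end{align}
We apply Lemma~\ref{lem:pot} four times and both inequalities of Lemma~\ref{lem:exp}(ii) once.
This accounts for the failure probability. Since $\frac32\cdot\frac1{12}=\frac18$, the variance
term of Lemma~\ref{lem:pot} lets us replace each sum of Bellman errors by $\cE$.

\emph{Episodes with a large seed.} Let $\cO=\{k\le K:z_k\ge1\}$. For $k\in\cO$, the choice of
$\tau_k$ and \eqref{eq:opt} imply $W_1^k(s_1)\ge-\xi_k-p_k(\tau_k^*)$. Apply
Lemma~\ref{lem:pot} to \eqref{eq:W} on the episodes in $\cO$. It gives
\begin{equation}\label{eq:s1}
\sum_{k\in\cO}\Delta_k\le3\cE+2\Gamma+36t .
\end{equation}

\emph{The pessimism term.} Let $F_k(z)=(V_1^*(s_1)-V_1^{k,z,\tau_k^-}(s_1))_+\in[0,1]$. Apply
Lemma~\ref{lem:pot} to \eqref{eq:U} on the episodes $k\in\cO$ with $U_1^k(s_1)\ge0$. It gives
\begin{equation}\label{eq:s2}
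\sum_{k\in\cO}F_k(z_k')\le\frac32\sum_{k\in\cO}\Delta_k+\frac32\cE+18t .
\end{equation}
The function $F_k$ is determined before $z_k$ and $z_k'$ are drawn. Let $\bar F_k$ be its mean
under the law of the seed. Given the earlier episodes, $F_k(z_k)$ has mean $\bar F_k$, and
$\mathbf 1\{z_k\ge1\}F_k(z_k')$ has mean $\P(z_k\ge1)\bar F_k\ge\bar F_k/7$. By
Lemma~\ref{lem:exp}(ii), \eqref{eq:s1} and \eqref{eq:s2},
\begin{equation}\label{eq:s3}
\sum_kF_k(z_k)\le2\sum_k\bar F_k+t\le28\sum_{k\in\cO}F_k(z_k')+29t\le C(\cE+\Gamma+t).
\end{equation}

\emph{All episodes.} Comparing $\tau_k$ with the candidate $\tau_k^-\le\tau_k^*$ shows that
\[
W_1^k(s_1)\ge p_k(\tau_k)-p_k(\tau_k^*)-F_k(z_k).
\]
Apply Lemma~\ref{lem:pot} to \eqref{eq:W} on all episodes and use \eqref{eq:s3}:
\[
\Pi+\frac12\sum_k\Delta_k\le\frac32\cE+18t+\Gamma+\sum_kF_k(z_k)\le C(\cE+\Gamma+t).
\]
Finally, $(V_h^*-V_h^{\pi^k})(s_h^k)=P_{x_h^k}(V^*_{h+1}-V^{\pi^k}_{h+1})+\Delta(x_h^k)$.
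So Lemma~\ref{lem:pot} gives $R\le\frac32\sum_k\Delta_k+18t$, which completes the proof.
\end{proof}

\section{Bounds on Individual Terms}

\begin{lemma}\label{lem:terms}
On the events of Lemmas~\ref{lem:seeds}--\ref{lem:profile},
\[
\cE\le C\Big(\frac{\sqrt t}{c}\sum_k(1+\zeta_k^3)\Sigma_k+\sqrt t\,dc+dZ^2L^2\Big).
\]
\end{lemma}

\begin{proof}
Every Bellman error is at most $1$, so first visits to triples contribute at most $2d$.
Consider any other visit $x=x_h^k$. Put $j=j_k(x)$, $n=2^j$ and $m=m_{x,j}$. Let $(z,\tau)$ be
either $(z_k,\tau_k)$ or $(z_k',\tau_k^-)$, and let $e_h^k$ be the corresponding Bellman error.
Write $f=V^{k,z,\tau}_{h+1}$ and $W=f-V^*_{h+1}$.

A variance is at most the mean squared deviation from any constant, so
\[
n\hat v_{x,j}(f)\le2Y^*_{x,j}+2Y_{x,j}(W)\le4m+2L+2Y_{x,j}(W).
\]
Use Lemma~\ref{lem:psi}, the bounds $\tau\le\tau_k$ and $\beta+\log(1+\tau)\le L$, and then
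$ab\le a^2/48+12b^2$:
\begin{align*}
n|z|\,\sigma^{k,\tau}_{x,j}(f)
&\le6|z|\psi_{\tau_k}(m)+3Z\sqrt{L\big(2Y_{x,j}(W)+2L+\ell_k\big)}+2Z\ell_k\\
&\le6|z|\psi_{\tau_k}(m)+\frac{Y_{x,j}(W)}{24}+CZ^2L .
\end{align*}
Since $\mu_x(f)\in I_h$, clipping does not increase the error. Hence
$ne_h^k\le|X^*_{x,j}|+|X_{x,j}(W)|+n|z|\sigma^{k,\tau}_{x,j}(f)$, and so
\begin{equation}\label{eq:local}
\Big(e_h^k-\frac{\V_x(W)}{12}\Big)_+\le
\frac{D_{x,j}+CZ^2L}{n}+\frac{|X^*_{x,j}|}{n}+\frac{6|z|\psi_{\tau_k}(m)}{n}.
\end{equation}
We sum the three terms over visits, recalling that a batch of size $n$ is current during at
most $2n$ of them. By Lemma~\ref{lem:profile} and $J\le2L$, the first term contributes at most
$CdZ^2L^2$. By Lemma~\ref{lem:star}, the second contributes at most
$C(\sqrt t/c)\sum_k\Sigma_k+C\sqrt t\,dc$.

The third term vanishes if $v^*(x)=0$. Otherwise put $u=c^2/m$ and $g(u)=u(1+\log(1+u))$.
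Since $1+\tau_k/m\le(1+u)(1+\tau_k/c^2)$,
\[
\beta+\log(1+\tau_k/m)\le t+y_k+\log(1+u)\le(t+y_k)(1+\log(1+u)).
\]
Add the contributions of the two seeds, and use $1/n=v^*(x)/m$ and Young's inequality:
\[
\frac{(|z_k|+|z_k'|)\psi_{\tau_k}(m)}{n}
\le\frac{\sqrt t\,v^*(x)}{c}\,\zeta_k\sqrt{g(u)}
\le\frac{\sqrt t\,v^*(x)}{c}\Big(\zeta_k^3+2+g(u)^{3/4}\mathbf 1\{u>1\}\Big).
\]
The terms $\zeta_k^3+2$ sum to at most $2(\sqrt t/c)\sum_k(1+\zeta_k^3)\Sigma_k$. For a batch
with $u>1$, the last term sums over its visits to at most
\[
\frac{2\sqrt t\,m}{c}\,g(u)^{3/4}=2\sqrt t\,c\,u^{-1/4}\big(1+\log(1+u)\big)^{3/4}.
\]
For fixed $x$, these values of $u$ exceed $1$ and form a geometric progression with ratio $2$.
The sum over $j$ is thus at most $C\sqrt t\,c$. Summing over the $d$ triples completes the proof.
\end{proof}

\section{Bounds on Sum of Variance}\label{app:var}

Large seeds and large budgets may be correlated with the trajectory. This is why the variances
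in Lemma~\ref{lem:terms} carry weights. We now charge the part of the weight that comes from
the budget to the penalty.

\begin{lemma}\label{lem:sumvar}
Outside an event of probability at most $e^{-t}$, the event of Lemma~\ref{lem:seeds} implies
\[
\frac{\sqrt t}{c}\sum_k(1+\zeta_k^3)\Sigma_k\le C\eta(R+\Pi)+C_\eta\Lambda_t .
\]
\end{lemma}

\begin{proof}
Let $B=9Z^3(L/t)^{3/2}$ and $w_k=\min\{1,(1+\zeta_k^3)/B\}$. The weight $w_k$ is determined
before the trajectory of episode $k$. Let $\Psi^\pi$ be as in Lemma~\ref{lem:tv}. Apply
Lemma~\ref{lem:pot} to the functions $-w_k\Psi_h^{\pi^k}$, with $\alpha^+_{k,h}=0$ and
$\alpha^-_{k,h}=w_kv^*(x_h^k)$. With probability at least $1-e^{-t}$,
\[
\sum_kw_k\Sigma_k\le2\sum_kw_k\Psi_1^{\pi^k}(s_1)+36t\le4\nu\sum_kw_k+24R+36t ,
\]
where the second step is Lemma~\ref{lem:tv}(ii).

Assume now the event of Lemma~\ref{lem:seeds}. Since $t+y_k\le L$, we have
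$\zeta_k\le2Z\sqrt{L/t}$, and so $Bw_k=1+\zeta_k^3$. The definition of $c$ gives
$\sqrt t\,B/c\le9\eta Z/\sqrt{Lt}\le13\eta$. Therefore
\begin{equation}\label{eq:weighted}
\frac{\sqrt t}{c}\sum_k(1+\zeta_k^3)\Sigma_k
\le\frac{4\nu\sqrt t}{c}\sum_k(1+\zeta_k^3)+C\eta(R+t).
\end{equation}
Next, $\zeta_k^3\le(|z_k|+|z_k'|)^6+4+4y_k^3/t^3$. Also
$y_k^3\le\eta\sqrt{\tau_k}/c+C_\eta$, because $\log^3(1+u^2)=o(u)$ as $u\to\infty$.
With Lemma~\ref{lem:seeds} this gives
\[
\frac{\nu\sqrt t}{c}\sum_k(1+\zeta_k^3)
\le C_\eta\frac{\nu\sqrt t}{c}(K+t^3)+\frac{4\eta\nu}{c^2}\sum_k\sqrt{\tau_k}.
\]
By \eqref{eq:c}, $\nu/c^2\le d/K\le d/k$. So the last term is at most $4\eta\Pi$.
Again by \eqref{eq:c}, $\nu\sqrt t\,K/c\le\sqrt t\,dc\le\Lambda_t/\eta$. Finally,
$\nu t^{7/2}/c\le t^4/L^2\le\Lambda_t$ and $t\le\Lambda_t$. Substituting these bounds into
\eqref{eq:weighted} proves the lemma.
\end{proof}

\section{Proof of the Main Theorems}\label{app:main}

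\begin{proof}[Proof of Theorems~\ref{thm:fixed} and~\ref{thm:adaptive}]
Lemmas~\ref{lem:seeds}--\ref{lem:profile}, \ref{lem:terms} and~\ref{lem:sumvar}, together with
\eqref{eq:c}, prove \eqref{eq:err} with probability at least $1-7e^{-t}$. Combine this with
Lemma~\ref{lem:dec}. There is a universal $C_1\ge1$ such that, with probability at least
$1-13e^{-t}$,
\[
R+\Pi\le C_1\eta(R+\Pi)+C\Gamma+C_\eta\Lambda_t .
\]
Take $\eta=1/(2C_1)$, and write $\Xi=\sum_{k\le K}\xi_k$. Since $\tau_k^*\le\max\{1,k\nu/d\}$,
\[
\sum_{k\le K}p_k(\tau_k^*)\le\sum_{k\le K}\Big(\frac dk+\sqrt{\frac{d\nu}{k}}\Big)
\le d\log(eK)+2\sqrt{dK\nu}\le C\Lambda_t .
\]
Hence there is a universal $C_2$ such that
\begin{equation}\label{eq:final}
\P\big(R>C_2(\Xi+\Lambda_t)\big)\le13e^{-t}\qquad\text{for every }t\ge\beta .
\end{equation}
Since $\tau_k^*\ge k\nu/(2d)$, Lemma~\ref{lem:envelope} gives
\[
\E\Xi\le e^{-\beta}\sum_{k\le K}\Big(32\sqrt{\frac{2d\nu}{k}}+\frac2{k^2}\Big)
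\le Ce^{-\beta}\Lambda_\beta .
\]

For the high-probability bound, take $t=\beta$ in \eqref{eq:final} and apply Markov's
inequality to $\Xi$. Then $R\le C\Lambda_\beta$ except with probability
$14e^{-\beta}=14e^{-5}\delta\le\delta$.

For the expectation, note that $R$ and $\Xi$ do not depend on $t$, and that
$\Lambda_{\beta+u}\le(1+u)^3\Lambda_\beta$ for $u\ge0$. Integrating \eqref{eq:final} gives
$\E(R-C_2\Xi)_+\le C\Lambda_\beta$. Thus $\E R\le C\Lambda_\beta$.

It remains to restore the units. We have $\Reg(K)=HR$, $dK=SAT$ and
$\beta\le5\log(e/\delta)$. At $t=\beta$ we also have $L\le C\iota$. Therefore
\[
H\Lambda_\beta\le C\Big(\sqrt{H^2\nu\,SAT\log(e/\delta)}+H^2SA\,Z^2\iota^2\Big).
\]
Here $H^2\nu$ equals $H^2$ for the fixed type and $\VM$ for the adaptive type. Moreover,
$Z^2\le C\iota$ for Gaussian seeds and $Z^2=4$ for clipped seeds. This proves both theorems.
\end{proof}

\section{Technical Lemmas}\label{app:tech}

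\begin{lemma}\label{lem:exp}
(i) If $|X|\le1$, then $\E e^X\le\exp(\E X+\E X^2)$. The same holds conditionally.

(ii) Let $X_1,\dots,X_K\in[0,1]$ be adapted, with conditional means $\bar X_k$ given the past.
Each of the inequalities $\sum_kX_k\le2\sum_k\bar X_k+t$ and
$\sum_k\bar X_k\le2\sum_kX_k+2t$ holds with probability at least $1-e^{-t}$.
\end{lemma}

\begin{proof}
Part (i) follows from $e^y\le1+y+y^2$ on $[-1,1]$. On $[0,1]$ we have $e^y\le1+2y$ and
$e^{-y}\le1-y/2$. So $\exp\sum_k(X_k-2\bar X_k)$ and $\exp\sum_k(\bar X_k/2-X_k)$ have
expectation at most $1$. Markov's inequality gives (ii).
\end{proof}

\begin{lemma}\label{lem:psi}
The function $\psi_\tau(m)$ is nondecreasing in $\tau$ and in $m$, and subadditive in $m$.
It satisfies $\psi_\tau(am)\le\sqrt a\,\psi_\tau(m)$ for $a\ge1$, and
$0\le\psi_\tau'(m)\le\frac12\sqrt{(\beta+\log(1+\tau/m))/m}$ for $m>0$.
\end{lemma}

\begin{proof}
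Monotonicity in $\tau$ is clear. The derivative of $\psi_\tau^2$ is
$\beta+\log(1+\tau/m)-\tau/(m+\tau)$, which lies between $0$ and $\beta+\log(1+\tau/m)$.
This gives the bounds on $\psi_\tau'$. The ratio $\psi_\tau(m)/\sqrt m$ is nonincreasing, which
gives the scaling bound. So is $\psi_\tau(m)/m$, which gives subadditivity.
\end{proof}

\begin{lemma}\label{lem:tv}
Let $\pi$ be a policy, and let
$\Psi_h^\pi(s)=\E_\pi[\sum_{i\ge h}v^*(x_i)\mid s_h=s]$.

(i) Suppose that $U_h$ takes values in $[0,1]$, that $U_{H+1}=0$, and that
$U_h(s)=P_xU_{h+1}+\alpha(x)$ with $\alpha(x)\ge0$ for all $x=(h,s,\pi_h(s))$. Then
$U_1(s_1)=\E_\pi\sum_h\alpha(x_h)$ and $\E_\pi\sum_h\V_{x_h}(U_{h+1})\le2U_1(s_1)$.

(ii) We have $0\le\Psi_h^\pi\le1$, $\Psi_1^{\pi^*}(s_1)\le\nu$ and
$\Psi_1^\pi(s_1)\le2\nu+12\gap(\pi)$.

(iii) In the original units, \eqref{eq:varcomp} holds.
\end{lemma}

\begin{proof}
(i) The identity follows by telescoping. Shifting the index of the squared terms gives
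\[
\E_\pi\sum_h\V_{x_h}(U_{h+1})\le\E_\pi\sum_h\big[U_h(s_h)^2-(P_{x_h}U_{h+1})^2\big]
\le2\E_\pi\sum_h\alpha(x_h).
\]

(ii) Start $\pi$ from $(h,s)$. The process $N_i=1-\sum_{h\le l<i}r_l-V_i^*(s_i)$ is a
submartingale in $[0,1]$ with conditional variances $v^*(x_i)$. Hence
$\E N_{i+1}^2\ge\E N_i^2+\E v^*(x_i)$, and summing gives $\Psi_h^\pi(s)\le1$.

The law of total variance gives $\Var_\pi(G)=\E_\pi\sum_hv_{x_h}(V^\pi_{h+1})$. Apply (i) to
$U=V^*-V^\pi$, and use $\Var(X\pm Y)\le2\Var X+2\Var Y$. This yields
\begin{equation}\label{eq:two}
\Psi_1^\pi(s_1)\le2\Var_\pi(G)+4\gap(\pi),\qquad
\Var_\pi(G)\le2\Psi_1^\pi(s_1)+4\gap(\pi).
\end{equation}
In normalized units, \eqref{eq:var} implies $\Var_\pi(G)\le\nu+4\gap(\pi)$. Together with
$\Psi_1^{\pi^*}(s_1)=\Var_{\pi^*}(G)$, this proves the other two claims.

(iii) Taking $\pi=\pi^*$ in \eqref{eq:var} shows that $\VM\ge0$. The first upper bound is
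immediate, and the second follows from \eqref{eq:two}. For the third, $G\in[0,1]$ gives
$\Var_\pi(G)\le V_1^\pi(s_1)(1-V_1^\pi(s_1))$. This is at most
$V_1^*(s_1)(1-V_1^*(s_1))+\gap(\pi)$, since $u(1-u)$ is $1$-Lipschitz on $[0,1]$.
\end{proof}

\begin{lemma}\label{lem:pot}
Let $W_h^k$ be functions on states with values in $[-1,1]$, with $W^k_{H+1}=0$. Suppose that they
are determined by the episodes before $k$ and the seeds drawn so far, including $z_k$ and $z_k'$.
Suppose that nonnegative random variables $\alpha^\pm_{k,h}$ satisfy
\[
W_h^k(s_h^k)\le P_{x_h^k}W^k_{h+1}+\alpha^+_{k,h}-\alpha^-_{k,h}
\qquad\text{for all }k\le K,\ h\le H .
\]
Then, with probability at least $1-e^{-t}$,
\[
\sum_kW_1^k(s_1)+\frac12\sum_{k,h}\alpha^-_{k,h}+\frac18\sum_{k,h}\V_{x_h^k}(W^k_{h+1})
\le\frac32\sum_{k,h}\alpha^+_{k,h}+18t .
\]
The sums may be restricted to a set of episodes, provided that membership of $k$ is determined
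by the same information as $W^k$.
\end{lemma}

\begin{proof}
Let $\phi(u)=u+u^2/4$. On $[-1,1]$ its derivative lies in $[1/2,3/2]$ and its range has length
$2$. Write $x=x_h^k$ and $\V_{k,h}=\V_x(W^k_{h+1})$. Since
$P_x\phi(W^k_{h+1})=\phi(P_xW^k_{h+1})+\V_{k,h}/4$, the hypothesis and the mean value theorem give
\begin{equation}\label{eq:step}
\phi(W_h^k(s_h^k))\le\phi(W^k_{h+1}(s^k_{h+1}))+X_{k,h}-\frac14\V_{k,h}
+\frac32\alpha^+_{k,h}-\frac12\alpha^-_{k,h},
\end{equation}
where $X_{k,h}=P_x\phi(W^k_{h+1})-\phi(W^k_{h+1}(s^k_{h+1}))$.

In the filtration generated by the observations and the seeds drawn so far, the $X_{k,h}$ are
martingale differences. They are bounded by $2$ and have conditional variances at most
$\frac94\V_{k,h}$. Apply Lemma~\ref{lem:exp}(i) to $X_{k,h}/18$, and then Markov's inequality.
With probability at least $1-e^{-t}$,
\[
\sum_{k,h}X_{k,h}\le\frac18\sum_{k,h}\V_{k,h}+18t .
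\]
Now sum \eqref{eq:step} over $k$ and $h$, and use $\phi(0)=0$ and $\phi(u)\ge u$. For the last
statement, set $W^k$ and $\alpha^\pm_{k,h}$ to zero on the excluded episodes.
\end{proof}

\end{document}
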